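\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\En}{\mathsf{E}}
\newcommand{\hu}{\hat u}
\newcommand{\mh}{\hat m}

\title{Rank-Order Contextual Bandits:\\
Minimax Regret without the Multinomial Logit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual assortment bandit, an agent sees $d$-dimensional features of $N$ items, offers $K\ge2$ of them, and observes the user's choice. Under the multinomial logit (MNL) model, regret $\tO(\sqrt{dT})$ is attainable with only logarithmic dependence on $N$. We determine what remains of this guarantee when the logit model is dropped. Items are i.i.d.\ from an arbitrary unknown distribution, the goal is to offer the $K$ items of highest linear utility, and the choice model is unknown and may change adversarially. We assume only that the better of two offered items is chosen more often, by a margin comparable to the utility gap. We prove that the minimax regret is
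\[
\tilde\Theta\big(\min\{N^{1/4},\sqrt d\}\,\sqrt{dT}\big),
\]
up to factors polynomial in $K$, the margin constant and $\log(NT)$. A polynomial-time version of our algorithm has regret $\tO(\sqrt{\min\{N,d\}\,dT})$, which is optimal both for polylogarithmic $N$ and for $N\ge d^2$. Independence across items is essential: without it, the regret is $\Omega(T^{2/3})$.
\end{abstract}

\section{Introduction}

Search engines, shops and streaming services show each user a short menu and see only which entry, if any, is picked. Learning which menus to show from this feedback is the assortment bandit problem. In its contextual form, each of $N$ candidate items has $d$ features, and its utility is an unknown linear function of them.

Most of the theory assumes that users follow the multinomial logit (MNL) model. For that model, \citet{oh2021} showed that finitely many items allow the usual $\tO(d\sqrt T)$ regret to be improved to $\tO(\sqrt{dT})$. Their setting has two features that we keep. The items are drawn i.i.d., and their efficient $\tO(\sqrt{dT})$ algorithm is for uniform revenues, where the objective is the click-through rate.

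With uniform revenues, the best assortment consists of the $K$ items of highest utility. The same is true under probit noise, and under a logit model whose scale and outside option change from user to user. The logit formula is therefore not needed to say what the agent should do. It is used only for learning, and in practice it is never exactly right. How much is it worth?

Without a link function there is no likelihood. A comparison of two items has the right sign on average, but its size can be distorted differently for every assortment and every round. This resembles Massart noise, under which learning a halfspace is believed to be computationally hard. Moreover, to compare the two items that compete for the last slot, the agent must remove a better item from the menu. We show that independence across items overcomes both difficulties, whatever the item distribution. Our contributions, compared with earlier bounds in Table~\ref{tab}, are the following.

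\begin{itemize}
\item We give a polynomial-time algorithm, \texttt{TIE-LS}, with regret $\tO(\sqrt{\min\{N,d\}\,dT})$ under every choice model that respects the order of the utilities with a proportional margin (Theorem~\ref{thm:poly}). It needs no density, symmetry or eigenvalue condition on the features.
\item With one subroutine replaced by an inefficient one, its regret becomes $\tO(\min\{N^{1/4},\sqrt d\}\sqrt{dT})$ (Theorem~\ref{thm:opt}).
\item We prove a matching lower bound for every $N>K$ (Theorem~\ref{thm:lower}). Knowing the logit link is thus worth a factor $\min\{N^{1/4},\sqrt d\}$: nothing when the candidates are few, and the whole $\sqrt d$ improvement once $N\ge d^2$.
\item If the items of a round may be dependent, the regret is $\Omega(T^{2/3})$ (Proposition~\ref{prop:dep}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & Choice model & Regret\\
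\midrule
\citet{chen2020} & MNL & $\tO(d\sqrt T)$\\
\citet{lee2024} & MNL, $N$ unrestricted & $\tilde\Theta(d\sqrt T)$\\
\citet{oh2021}; \citet{han2025} & MNL & $\tO(\sqrt{dT})$\\
\citet{kang2026} & $K=1$, fixed unknown link & $\tO(dN^{3/2}\sqrt T)$\\
Theorem~\ref{thm:poly} (polynomial time) & unknown, adversarial & $\tO(\min\{N^{1/2},\sqrt d\}\sqrt{dT})$\\
Theorems~\ref{thm:opt} and~\ref{thm:lower} & unknown, adversarial & $\tilde\Theta(\min\{N^{1/4},\sqrt d\}\sqrt{dT})$\\
\bottomrule
\end{tabular}
\caption{Leading terms of regret bounds. Logarithms and the dependence on $K$ and on link constants are omitted.}
\label{tab}
\end{table}

\section{Problem Formulation}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$, and $|A|$ for the length of an interval $A$. The letter $C$ denotes absolute constants. Let $L=\log(NT/\kappa)$, with $\kappa$ as in Assumption~\ref{as:rank}. Both $a\lesssim b$ and $a=\tO(b)$ mean $a\le (CKL/\kappa)^C\,b$. The symbols $\PP_t$ and $\E_t$ denote conditioning on everything before round $t$.

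\subsection{Rank-Order Contextual Bandits}
Let $2\le K<N$. In round $t$ the agent sees $x_{t1},\dots,x_{tN}\in\mathbb R^d$. Item $i$ has utility $u_{ti}=x_{ti}^\top\theta^*$, where $\theta^*$ is unknown. The agent offers a set $S_t$ of $K$ items. The user picks $i_t\in S_t\cup\{0\}$ with probabilities $p_t(\cdot\mid S_t)$, where $0$ is the outside option. The function $p_t$ is unknown and may depend in any way on $\theta^*$, the features and the history, subject to Assumption~\ref{as:rank}.

\begin{assumption}\label{as:iid}
The $x_{ti}$ are i.i.d.\ over $t$ and $i$, from an unknown distribution on the unit ball, and $\|\theta^*\|\le1$.
\end{assumption}

\begin{assumption}[Rank order]\label{as:rank}
There is a known $\kappa\in(0,1]$ such that for all $t$, all $S$ and all $i,j\in S$ with $u_{ti}\ge u_{tj}$,
\[
\kappa\,(u_{ti}-u_{tj})\ \le\ p_t(i\mid S)-p_t(j\mid S)\ \le\ u_{ti}-u_{tj}.
\]
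\end{assumption}

Assumption~\ref{as:iid} is the feature model of \citet{oh2021} without its eigenvalue condition. Assumption~\ref{as:rank} is a quantitative form of the rank-order property of \citet{manski1975}. Under MNL, the ratio of the probability gap to the utility gap lies between $p_t(j\mid S)$ and $p_t(i\mid S)$, so the assumption holds with the constant $\kappa$ of the MNL literature. It also covers independent probit noise, and logit models with a bounded outside weight and a scale in $[\beta_0,1]$, $\beta_0>0$, that both depend arbitrarily on $t$ and $S$. It is preserved under mixtures.

With $S_t^*$ a set of $K$ items of highest utility, the regret is
\[
\Reg=\E\sum_{t=1}^T\Big(\sum_{i\in S_t^*}u_{ti}-\sum_{i\in S_t}u_{ti}\Big).
\]
Suppose the click probability $1-p_t(0\mid S)$ is a symmetric function of the offered utilities, nondecreasing and $1$-Lipschitz in each, as it is for MNL and probit. Then the click-through regret is at most $\Reg$.

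\subsection{Least Squares on Near Ties}
If $i$ and $j$ are both offered, the response $s=\one\{i_t=i\}-\one\{i_t=j\}$ has mean $\gamma=p_t(i\mid S_t)-p_t(j\mid S_t)$. Put $z=x_{ti}-x_{tj}$ and $u=z^\top\theta^*$. Given an estimate $w$, put $\hu=z^\top w$. Assumption~\ref{as:rank} gives
\begin{equation}\label{eq:gamma}
\gamma u\ge\kappa u^2,\qquad \gamma u\ge\gamma^2 .
\end{equation}
The step $sz$ has expected inner product $\gamma(u-\hu)$ with $\theta^*-w$. In general this can be negative. If the items are tied under $w$, it is at least $\kappa u^2$ for every admissible choice model. Ties thus provide reliable steps, and independent items produce ties.

\section{Algorithms and Main Results}

\subsection{Algorithm: \texttt{TIE-LS}}
The algorithm groups items into cells by their estimated utility. It checks that items in one cell have similar utilities, and that nearby cells are in the right order. The first check uses a subroutine, the \emph{selector}, which fixes an integer $D$. The regret will be $\tO(\sqrt{DdT})$, so we may assume $T\ge Dd$. With $C_1$ a large absolute constant, set
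\begin{gather*}
\rho=\sqrt{Dd/T},\qquad \varepsilon=1/\lceil2200/\kappa^2\rceil,\qquad \iota=\varepsilon^2\rho/\sqrt D,\qquad \eta=\kappa/16,\\
T_0=\lceil C_1dL/\rho\rceil,\qquad \Lambda=C_1(K+L),\qquad B=C_1L/\kappa^2 .
\end{gather*}
The \emph{scales} are the numbers $g\in\{\rho,2\rho,4\rho,\dots\}\cap(0,4]$. At scale $g$ we use
\[
\delta=\rho/g,\qquad h=\varepsilon^2\sqrt{g\rho/D},\qquad b=\kappa g/4 .
\]
Note that $\iota\le h\le\varepsilon^2g$ and $Dd=\delta^2g^2T$.

\paragraph{Scores.} The agent attaches an independent uniform $\xi\in[0,1]$ to each item. The item's \emph{score} is $F=w^\top x+\iota\xi$, which has no atoms. The estimate $w$ changes only between \emph{epochs}. For an interval $A$, let $m(A)$ be the expected number of items per round with score in $A$. Let $\mh(A)$ be the corresponding average over the items of the first $T_0$ rounds, the \emph{reference sample}, scored with the current $w$.

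\paragraph{Windows and cells.} The \emph{windows} at scale $g$ are the intervals $(k\varepsilon g,(k+1)\varepsilon g]$ that meet $[-1,2]$. Each window $I$ is cut into \emph{cells} from left to right. From the current endpoint $l$, let $r$ be the least number with
\[
r\ge l+h\qquad\text{and}\qquad (r-l)\,\mh((l,r])\ge\rho .
\]
If $r$ exists and lies in $I$, then $(l,r]$ is a cell and we continue from $r$. Otherwise the rest of $I$ is a cell if its $\mh$-mass is at least $\delta$, and is \emph{uncovered} if not. Put $\bar m_c=\min\{1,\mh(c)\}$.

Let $I^+$ be $I$ extended by $3g$ on each side, and let $\tau_I=\sup I^+$. Let $n_I$ be the number of items in the current round with score above $\tau_I$. Call $I$ \emph{relevant} if $\mh((\tau_I,\infty))\le\Lambda$, and \emph{active} if it is relevant and contains a cell. For active $I$, put
\[
r_I=\min\{1,\mh((-\infty,\tau_I])\},\qquad \alpha_I=\min\{1,\mh(I^+)\}/r_I .
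\]

\paragraph{Probes.} By default the agent offers the set $G_t$ of the $K$ items of highest score. To \emph{probe} a pair $(i,j)$ is to offer $i$, $j$ and the $K-2$ other items of highest score. We write $z_t,s_t,\gamma_t,u_t,\hu_t$ for the quantities of the probed pair, and identify a pair with its vector $z$. Each probe has a weight $\omega_t\in(0,1]$. Probes arise in two ways.

\emph{Tie step.} Draw an active window $I$ with probability proportional to $\alpha_I$. Draw a threshold $\Delta$ uniformly from $\{2^k\varepsilon g/4:k\ge0\}\cap(0,2]$. If $n_I\le K-2$, keep each cell $c\subset I$ independently with probability $\delta/\bar m_c$. In each kept cell, pair the item of smallest index with each other item. Hand the resulting list $\cL_t$, which has fewer than $N$ pairs, to the copy of the selector indexed by $(g,\Delta)$. It probes at most one listed pair, with $\omega_t=1$.

\emph{Order step.} An ordered pair of distinct cells $(c,c')$ is \emph{eligible} if $c\subset I$ and $c'\subset I^+$ for an active $I$. It has weight $\omega_{cc'}=\delta/(Dr_I)$ and an account that starts each epoch at $0$. It is \emph{open} while the account exceeds $-B$. Among open pairs with both cells occupied and $n_I\le K-2$, take one of largest weight, breaking ties by a fixed rule. Probe the items of smallest index in $c$ and $c'$, with $\omega_t=\omega_{cc'}$. Add $\zeta_t-b^2/4$ to the account, where
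\begin{equation}\label{eq:zeta}
\zeta_t=\kappa\hu_t^2-b^2-(4\hu_t+2b)\,s_t .
\end{equation}

\begin{algorithm}[t]
\caption{\texttt{TIE-LS}}
\begin{algorithmic}[1]
\STATE \textbf{Initialization}: offer arbitrary assortments for $T_0$ rounds and store the items
\STATE $w\leftarrow0$, $V\leftarrow(4/\eta)I_d$, $H\leftarrow0$, $y\leftarrow0$; build the cells of every scale
\FOR{$t=T_0+1,\dots,T$}
\STATE Draw a scale uniformly, and run its tie step or its order step by a fair coin
\IF{no pair is probed}
\STATE Offer $G_t$
\ELSE
\STATE $H\leftarrow H+\omega_tz_tz_t^\top$ and $y\leftarrow y+\omega_t(s_t/\kappa-\hu_t)z_t$
\ENDIF
\IF{$\operatorname{trace}(V^{-1}H)\ge\eta$}
\STATE $V\leftarrow V+H$, then $w\leftarrow\arg\min_{\|v\|\le1}\|v-w-V^{-1}y\|_V$, $H\leftarrow0$, $y\leftarrow0$
\STATE Start a new epoch: rebuild the cells and reset the accounts, but not the selectors
\ENDIF
\ENDFOR
\end{algorithmic}
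\end{algorithm}

\subsection{Regret Bound in Polynomial Time}
At scale $g$, divide time into \emph{blocks} of $\lceil1/\delta\rceil$ rounds. Within a round, the probing events below are mutually exclusive.

\textsc{Uniform} ($D=N$) probes each listed pair with probability $1/N$.

\textsc{Spanner} ($D=d$) sets $U=(\Delta^2/2)I_d$ at the start of each block. It scans each list and \emph{accepts} $z$ if $\|z\|_{U^{-1}}>1$, in which case it adds $zz^\top$ to $U$. It probes each accepted pair with probability $1/\bar D$, where $\bar D=\lceil d\log_2(1+8NT/\Delta^2)\rceil$.

\begin{theorem}\label{thm:poly}
Under Assumptions~\ref{as:iid} and~\ref{as:rank}, run \texttt{TIE-LS} with \textsc{Uniform} if $N\le d$ and with \textsc{Spanner} otherwise. The running time is polynomial in $N,d,T,1/\kappa$, and
\[
\Reg=\tO\big(\sqrt{\min\{N,d\}\,dT}\big).
\]
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:poly}.} The bound is never worse than $\tO(d\sqrt T)$, the rate of \texttt{UCB-MNL} in \citet{oh2021}. For polylogarithmic $N$ it is $\tO(\sqrt{dT})$, the rate of their \texttt{DBL-MNL}. It uses neither their logit model nor their eigenvalue and symmetry conditions. The powers of $K$ and $1/\kappa$ are larger than theirs, and we have not optimized them.

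\subsection{An Optimal Selector}
\textsc{Experts} has $D=\lceil\sqrt N\rceil$ and is used when this is at most $d$. Let $\lambda=\Delta^2/D^2$ and $a=\kappa\Delta/8$. The selector keeps a matrix $U$, initially $I_d$ and never reset. An \emph{expert} $e$ is a sequence of $|e|\le80T$ instructions from $[T]\times[N]\times\{\pm1\}$. It has a vector $f_e$, initially $0$, and a weight $W_e$, initially $\pi_e=\frac12(4NT)^{-|e|}$. Note that $\sum_e\pi_e\le1$. A list $\cL_t$ is processed as follows.
\begin{enumerate}
\item Scan the list. Accept $z$ and add $zz^\top$ to $U$ if $\|z\|^2_{U^{-1}}>\lambda$, stopping after $D$ acceptances. Then let $\cL_t'=\{z\in\cL_t:\|z\|_{U^{-1}}^2\le\lambda\}$.
\item Each instruction $(t,k,\sigma)$ of $e$ adds $\sigma\frac{\Delta}{4\lambda}z$ to $f_e$, where $z$ is the $k$-th element of $\cL_t'$, if there is one. Then $e$ \emph{recommends} the first $(z,\sigma)\in\cL_t'\times\{\pm1\}$ with $\sigma z^\top U^{-1}f_e\ge3\Delta/4$, if there is one.
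\item Probe each accepted pair with probability $1/(3D)$. Probe each listed pair as a \emph{test} with probability $1/(3N)$. With probability $1/(3D)$, draw an expert in proportion to $W_e$ and \emph{follow} it, by probing its recommendation if it has one.
\item After a test of $z$, multiply the weight of each expert that recommended $(z,\sigma)$ by $\exp(a\sigma s_t-a^2)$.
\end{enumerate}

\begin{theorem}\label{thm:opt}
Under Assumptions~\ref{as:iid} and~\ref{as:rank}, run \texttt{TIE-LS} with \textsc{Experts} if $N\le d^2$ and with \textsc{Spanner} otherwise. Then
\[
\Reg=\tO\big(\min\{N^{1/4},\sqrt d\}\sqrt{dT}\big).
\]
\end{theorem}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $2\le K<N$, $d\ge(CK\log(NT))^C$ and $T\ge d^2$. For every algorithm there is an instance satisfying Assumptions~\ref{as:iid} and~\ref{as:rank} with $\kappa=1/4$ on which
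\[
\Reg\ \ge\ \frac{\min\{N^{1/4},\sqrt d\}\sqrt{dT}}{(CK\log(NT))^C}.
\]
The same bound holds for the click-through regret, and it holds even if the item distribution is known.
\end{theorem}

\begin{proposition}\label{prop:dep}
Suppose the items of a round may be dependent, although rounds are i.i.d.\ and items are identically distributed. Then the minimax regret is $\Omega(T^{2/3})$, already for $K=d=2$, $N=3$ and $\kappa=1/3$.
\end{proposition}

\paragraph{Discussion of Theorems~\ref{thm:opt} and~\ref{thm:lower}.} The two theorems determine the polynomial dependence of the minimax regret on $N$, $d$ and $T$ in the range of Theorem~\ref{thm:lower}. In particular, the logarithmic dependence on $N$ under MNL does not survive a distortion of the probability gaps by a constant factor. Two questions remain open. \textsc{Experts} takes exponential time, and for intermediate $N$ our polynomial-time bound exceeds the optimum by a factor of up to $d^{1/4}$. Also, the lower bound uses a choice model that adapts to the history, and we do not know the rate for stationary models.

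\subsection{Proof Outline}
An error of size $g$ is affordable in a fraction $\delta=\rho/g$ of the rounds. Near the $K$-th position, such an error has two main causes: an item differs from the rest of its cell, or two cells are misordered. The tie step finds the first. The account of the order step is a sequential test that finds the second and stops probing pairs on which the steps are not useful. One regression inequality bounds the total progress from both kinds of probe by $\tO(d)$. A probe is cheap only if at most $K-2$ items score well above the pair, whereas errors also occur when $K-1$ do. Independence lets us compare the probabilities of these two configurations.

The exponent $1/4$ can be seen at $g=\rho$. Regression leaves a typical within-cell error of $g/\sqrt D$. The items with error $g$ then lie beyond a halfspace with a large margin, which a perceptron identifies with $\tO(d/D)$ mistakes. Locating one mistake among $N$ items costs $\tO(N/g^2)$ tests. The total $Nd/(Dg^2)$ matches the regression cost $Dd/g^2$ at $D=\sqrt N$.

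In the lower bound, about $d/\sqrt N$ good item types hide among $d\sqrt N$ types. With a known link, the small inner products between types would reveal them. We add to each utility a small linear term that the agent has too little time to learn. Its uncertainty lets the choice model cancel those inner products exactly in the predictive distribution. The agent must then search the types one at a time.

\appendix

\section{Related Work}

\citet{agrawal2019} obtained $\sqrt T$ regret for the MNL bandit without features. For linear utilities, \citet{chen2020}, \citet{perivier2022} and \citet{lee2024} prove bounds of order $d\sqrt T$. The rate $\sqrt{dT}$ for finitely many items is due to \citet{oh2021}, and \citet{han2025} and \citet{zhang2026} remove $1/\kappa$ from its leading term. All of these rely on the logit likelihood. Most also allow non-uniform revenues, which we do not.

The closest bandit work with an unknown link is \citet{kang2026}. They also draw arms i.i.d., but play one arm per round, keep the link fixed, and use the score function of the feature density. \citet{liu2023} allow misspecification proportional to the suboptimality gap, with a small constant of proportionality.

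Estimation from the rank-order property goes back to \citet{manski1975}; see also \citet{fox2007}. For passive pairwise comparisons, \citet{ge2024} give an efficient learner under well-behaved feature distributions. For general halfspaces with Massart noise, \citet{dk2022} and \citet{nt2022} prove statistical query lower bounds.

Several of our ingredients have known sources. Matching observations on an estimated index appears in \citet{ahn1993}, and link-free perceptron steps in \citet{kalai2009}. \citet{balcan2016} use the fact that two independent items rarely fall in neighbouring buckets. Our update is an online Newton step \citep{hazan2007} with rare switching \citep{abbasi2011}, and the accounts are tests in the style of Wald. \textsc{Spanner} is a greedy volumetric spanner \citep{hazan2016}. \textsc{Experts} combines the second-order perceptron \citep{cesa2005} with the construction of experts from a mistake bound \citep{bendavid2009}. Nearly orthogonal arms are the standard hard instance under additive misspecification \citep{lsw2020}. Their inner products cannot simply be erased here, because Assumption~\ref{as:rank} forces every comparison to have the correct sign.

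\section{Proof of Theorems~\ref{thm:poly} and~\ref{thm:opt}}

We state six lemmas and then combine them. The regret of any round is at most $2K$, and $T_0\lesssim d/\rho\le\rho T$. So we may assume $T_0<T$. Let $q_I$ be the probability that an item has score at most $\tau_I$.

\begin{lemma}\label{lem:cells}
With probability at least $1-1/T$ over the reference sample, the following hold for every $w$ and every scale.
\begin{enumerate}
\item[(a)] Every interval $A$ has $m(A)\le3\max\{\mh(A),\delta\}$. If $\mh(A)\ge\delta$, then $m(A)\ge\mh(A)/4$.
\item[(b)] Every cell has $\mh(c)\ge\delta$. If $|c|>h$, then $|c|\,m(c)\le3\rho$. A window $I$ has at most $2\varepsilon^{-1}\sqrt{\min\{D,\mh(I)\}/\delta}$ cells.
\item[(c)] $\sum_{I\text{ active}}\alpha_I\lesssim1$ and $\sum_{I\text{ relevant}}\min\{1,m(I^+)\}\lesssim1$.
\item[(d)] In a fresh round, the probability that some irrelevant window has $n_I\le K-1$ is at most $1/T$.
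\item[(e)] For active $I$, we have $r_I\lesssim q_I\le3r_I$ and $\PP(n_I=K-2)\gtrsim r_I\,\PP(n_I=K-1)$.
\end{enumerate}
\end{lemma}

From now on we condition on such a sample, and sums over $t$ run over $t>T_0$. Put $\omega_t=0$ in rounds without a probe, and
\[
\Psi_t=\gamma_tu_t+\kappa\hu_t^2-4\gamma_t\hu_t .
\]

\begin{lemma}\label{lem:ons}
There are $\tO(d)$ epochs, and $\E\sum_t\omega_t\Psi_t\lesssim d$.
\end{lemma}

For the selector indexed by $(g,\Delta)$, let $\En=\En_{g,\Delta}$ be the expected sum of $u_t^2$ over its probes. A pair handed to it is \emph{large} if $|z^\top\theta^*|\ge\Delta$.

\begin{lemma}\label{lem:sel}
Each of the three selectors has the following properties.
\begin{enumerate}
\item[(a)] Each listed pair is probed with probability at most $1/D$.
\item[(b)] The expected number of probes is at most $\tO(\delta T)+2^{10}\En/(\kappa\Delta)^2$.
\item[(c)] The expected number of blocks in which it is handed a large pair is $\tO(D(d+\En)/\Delta^2)$.
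\end{enumerate}
\end{lemma}

Let $\Omega_g$ be the expected total weight of the order probes at scale $g$.

\begin{lemma}\label{lem:budget}
$\sum_{g,\Delta}\En_{g,\Delta}+\sum_gg^2\Omega_g\lesssim d$.
\end{lemma}

\begin{definition}
An ordered pair of items is an \emph{inversion} if $u\le0$ and $\hu\ge\kappa u/32$. Its \emph{size} is $|u|+|\hu|$, and it is \emph{at scale $g$} if its size is in $[g,2g)$. Round $t$ is \emph{$g$-bad} if it has an inversion at scale $g$ with at least one item in $G_t$.

An item $x$ in a cell $c$ is an \emph{outlier} if $\E|(x-x')^\top\theta^*|>\varepsilon g$, where $x'$ is a random item conditioned to lie in $c$. An eligible pair $(c,c')$ is \emph{faulty} if there exist non-outlier points of $c$ and $c'$ that form an inversion at scale $g$.
\end{definition}

The outliers and the faulty pairs are fixed at the start of each epoch.

\begin{lemma}\label{lem:faulty}
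With probability at least $1-1/T$, no faulty pair ever ceases to be open.
\end{lemma}

\begin{lemma}\label{lem:bad}
The expected number of $g$-bad rounds is $\tO(\delta T)$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:poly} and~\ref{thm:opt}]
Let $\Gamma_t\le4$ be the largest size of an inversion with an item in $G_t$, or $0$ if there is none. By Lemma~\ref{lem:bad},
\[
\E\sum_t\Gamma_t\le\rho T+\sum_g2g\cdot\tO(\rho T/g)\lesssim\rho T .
\]
Let $i\in G_t$ and $j\notin G_t$. The pair $(i,j)$ has $\hu\ge-\iota$, so it is an inversion whenever $u\le-32\iota/\kappa$. Hence $u_{tj}-u_{ti}\le\Gamma_t+\rho$, and the regret of $G_t$ is at most $K(\Gamma_t+\rho)$.

A probe at scale $g$ replaces at most two items of $G_t$. It is made for a window $I$ with $n_I\le K-2$, so every item above $\tau_I$ is still offered. A removed item $i$ and its replacement $j$ therefore both have scores in $I^+$, and $(j,i)$ has $|\hu|\le7g$. As before, $u_{ti}-u_{tj}\le\Gamma_t+224g/\kappa$.

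Order probes have weight at least $\delta/D$. By Lemmas~\ref{lem:sel}(b) and~\ref{lem:budget}, the expected number of probes at scale $g$ is $\tO(\delta T+Dd/(\delta g^2))=\tO(\delta T)$. Summing over scales gives $\Reg\lesssim\rho T=\sqrt{DdT}$. Substituting $D$ gives both bounds. With \textsc{Uniform} or \textsc{Spanner}, the algorithm uses only sorting, linear algebra and a convex projection, on polynomially many cells.
\end{proof}

\section{Proofs of Lemmas for Theorems~\ref{thm:poly} and~\ref{thm:opt}}

\subsection{Proof of Lemma~\ref{lem:cells}}
(a) The sets $\{(x,\xi):w^\top x+\iota\xi\in A\}$ are intersections of two halfspaces of $\mathbb R^{d+1}$. Apply Lemma~\ref{lem:vc} to the $NT_0$ reference items. By the choice of $T_0$, with probability at least $1-1/T$,
\[
m(A)\le2\mh(A)+\rho/8\qquad\text{and}\qquad\mh(A)\le2m(A)+\rho/8
\]
for all $w$ and $A$. Now use $\rho/8\le\delta/2$.

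(b) A cell other than the remainder has $\mh(c)\ge\rho/|c|\ge\delta$, and the remainder is a cell only if $\mh(c)\ge\delta$. If $|c|>h$, the minimality of $r$ gives $|c|\,\mh(c^\circ)\le\rho$ for the interior $c^\circ$. Since $m$ has no atoms and $|c|\delta\le\rho$, part (a) gives $|c|\,m(c)\le3\rho$.

Let $I$ have $k$ cells besides the remainder. Then $k\le\varepsilon g/h=\varepsilon^{-1}\sqrt{D/\delta}$. Also $k\sqrt\rho\le\sum_c\sqrt{|c|\,\mh(c)}\le\sqrt{g\,\mh(I)}$, so $k\le\sqrt{\mh(I)/\delta}$. If $I$ has any cell, both bounds are at least $1$, which absorbs the remainder.

(c) Split the windows into $6/\varepsilon+1$ residue classes. Within a class the sets $I^+$ are disjoint. For every relevant window of the class other than the leftmost one, $I_0$, the set $I^+$ lies above $\tau_{I_0}$. These sets have total $\mh$-mass at most $\Lambda$ and total $m$-mass at most $3\Lambda$. This bounds the second sum, and the terms of the first sum with $r_I=1$.

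If $r_I<1$ and $I'$ is the preceding active window of the class, then $\alpha_I\le(r_I-r_{I'})/r_I\le\log(r_I/r_{I'})$. These terms sum to at most $1+\log(1/\delta)$.

(d) It suffices to consider the rightmost irrelevant window. There $n_I$ is binomial with mean at least $\Lambda/4$, and the Chernoff bound applies.

(e) By (a), $q_I\le\min\{1,m((-\infty,\tau_I])\}\le3r_I$ and $N(1-q_I)\le3\Lambda$. If $N\ge6\Lambda$, then $q_I\ge1/2$. Otherwise $q_I\ge r_I/(4N)\ge r_I/(24\Lambda)$. If $q_I=1$, the last claim is trivial. If not,
\[
\frac{\PP(n_I=K-2)}{\PP(n_I=K-1)}=\frac{K-1}{N-K+2}\cdot\frac{q_I}{1-q_I}\ge\frac{q_I}{3\Lambda}\gtrsim r_I .
\]

\subsection{Proof of Lemma~\ref{lem:ons}}
Index $w,V,H,y$ by the epoch $k$, and perform a final update at time $T$. One probe adds at most $\eta$ to $\operatorname{trace}(V_k^{-1}H_k)$, so this trace is at most $2\eta$. Each completed epoch multiplies $\det V$ by at least $1+\eta$, and $\det V\le(1+\eta T)^d\det V_1$. Hence there are $\tO(d)$ epochs.

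The projection does not increase the distance to $\theta^*$, so
\[
\|w_{k+1}-\theta^*\|^2_{V_{k+1}}\le\|w_k-\theta^*\|_{V_k}^2+\|w_k-\theta^*\|_{H_k}^2-2y_k^\top(\theta^*-w_k)+\|y_k\|^2_{V_k^{-1}} .
\]
Sum over $k$ and take expectations. With $A_t=\gamma_t/\kappa$,
\begin{equation}\label{eq:ons}
\E\sum_t\omega_t\big[2(A_t-\hu_t)(u_t-\hu_t)-(u_t-\hu_t)^2\big]\le\frac4\eta+\E\sum_k\|y_k\|^2_{V_k^{-1}} .
\end{equation}
The bracket equals $2A_tu_t-u_t^2+\hu_t^2-2A_t\hu_t$. By \eqref{eq:gamma} it is at least $A_tu_t+\hu_t^2-2A_t\hu_t$.

Write $y_k=\bar y_k+\tilde y_k$, where $\bar y_k=\sum\omega_t(A_t-\hu_t)z_t$ with the sum over the epoch. By Cauchy--Schwarz, $A_t^2\le A_tu_t/\kappa$ and $\eta=\kappa/16$,
\[
2\|\bar y_k\|^2_{V_k^{-1}}\le4\eta\sum\omega_t(A_t-\hu_t)^2\le\tfrac12\sum\omega_t(A_tu_t+\hu_t^2).
\]
The vector $\tilde y_k$ is a sum of martingale differences $\omega_tz_t(s_t-\gamma_t)/\kappa$. Their orthogonality gives
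\[
\E\sum_k\|\tilde y_k\|^2_{V_k^{-1}}\le\kappa^{-2}\,\E\sum_k\operatorname{trace}(V_k^{-1}H_k)\lesssim d .
\]
Substitute these bounds into \eqref{eq:ons} and multiply by $2\kappa$.

\subsection{Proof of Lemma~\ref{lem:sel}}
If cell $c$ holds $X$ items, then $\E(X-1)_+\le\min\{m(c),m(c)^2\}\le3\,m(c)\,\bar m_c$. Hence, given the scale, the window and the threshold,
\begin{equation}\label{eq:list}
\E_t[\text{number of listed pairs from }c]\le3\delta\,m(c),\qquad \E_t|\cL_t|\le3\delta N .
\end{equation}
Property (a) is immediate for all three selectors.

\paragraph{\textsc{Uniform}.} Property (b) follows from \eqref{eq:list}. The expected sum of $(z^\top\theta^*)^2$ over all listed pairs is $N\En$, which gives (c).

\paragraph{\textsc{Spanner}.} Each acceptance at least doubles $\det U$, so a block has at most $\bar D$ acceptances. The rule is therefore well defined and makes at most one probe per block in expectation. This gives (b). A large pair $z$ is either accepted or satisfies
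\[
\Delta^2\le\|z\|_{U^{-1}}^2\|\theta^*\|_U^2\le\Delta^2/2+\sum_{z'\text{ accepted}}(z'^\top\theta^*)^2 .
\]
In both cases the sum over the block is at least $\Delta^2/2$. These sums have total expectation $\bar D\En$, which gives (c).

\paragraph{\textsc{Experts}.} Each acceptance multiplies $\det U$ by at least $1+\lambda$, so there are $\tO(dD^2/\Delta^2)$ acceptances. The expected number of probes of accepted pairs, and the number of rounds with $D$ acceptances, are thus $\tO(Dd/\Delta^2)$, which is $\tO(\delta T)$. By \eqref{eq:list}, at most $\delta T$ tests are expected. The final matrix $U$ satisfies
\begin{equation}\label{eq:U}
\E\|\theta^*\|_U^2\le1+3D\En .
\end{equation}

Next we bound the total weight $W=\sum_eW_e$. By Hoeffding's lemma, a tested recommendation has
\[
\E\,e^{a\sigma s-a^2}\le e^{a|\gamma|-a^2/2}\le e^{\gamma^2-a^2/4}\le1+2u^2-a^2/8 .
\]
A recommendation is tested with probability $1/(3N)$, and expert $e$ is followed with probability $W_e/(3DW)$. Applying $\log x\le x-1$ in each round, we get for the final weight
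\begin{equation}\label{eq:W}
\E\log W\le\frac DN\,\E\sum_{\text{followed probes}}\big(2u_t^2-a^2/8\big).
\end{equation}
The empty expert never recommends, so $W\ge1/2$. Since $N\le D^2$, the expected number of followed probes is at most $(16\En+8D)/a^2$. This proves (b).

For (c), define an expert $e^*$ in hindsight. In each round, while some $z\in\cL_t'$ has $|z^\top(\theta^*-U^{-1}f)|>\Delta/4$, append the instruction for that $z$, with the sign of this error. Consider
\[
\Phi=\|f\|^2_{U^{-1}}-2f^\top\theta^*\ \ge\ -\|\theta^*\|_U^2 .
\]
It starts at $0$ and does not increase when $U$ grows. An instruction changes it by at most
\[
-2\cdot\frac{\Delta}{4\lambda}\cdot\frac\Delta4+\Big(\frac\Delta{4\lambda}\Big)^2\lambda=-\frac{D^2}{16}.
\]
Hence $|e^*|\le16\|\theta^*\|_U^2/D^2\le80T$.

Call a recommendation \emph{right} if $\sigma z^\top\theta^*\ge\Delta/2$. All recommendations of $e^*$ are right, and $e^*$ makes one whenever $\cL'_t$ contains a large pair. A right recommendation has $\sigma\gamma\ge4a$ when tested, so $\E\,e^{-a\sigma s+a^2}\le e^{-2a^2}\le1-a^2$. Let $m_e$ count the recommendations of $e$. It follows that
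\[
M_e=\exp\big(a^2m_e/(3N)\big)\,\pi_e/W_e ,
\]
frozen just before the first recommendation of $e$ that is not right, is a supermartingale starting at $1$. By Jensen's inequality, $\E\log(\pi_{e^*}M_{e^*})\le\log\E\sum_e\pi_eM_e\le0$. This is valid although $e^*$ is random. Therefore
\[
\frac{a^2}{3N}\,\E\,m_{e^*}\le\E\log W+2\,\E\log\frac1{\pi_{e^*}} .
\]
Now \eqref{eq:U}, \eqref{eq:W} and $N\le D^2\le Dd$ give $\E\,m_{e^*}\lesssim D(d+\En)/\Delta^2$.

A round with a large pair has $D$ acceptances, or an accepted large pair, or a large pair in $\cL_t'$. We have bounded the first and third kinds. There are at most $\|\theta^*\|_U^2/\Delta^2$ rounds of the second kind, so \eqref{eq:U} completes (c).

\subsection{Proof of Lemma~\ref{lem:budget}}
\paragraph{Tie probes.} By \eqref{eq:gamma} and $4|\gamma\hu|\le\gamma^2/2+8\hu^2$, we have $\Psi_t\ge\kappa u_t^2/2-8\hu_t^2$.

A pair in a cell with $|c|>h$ has $|\hu|\le2|c|$. By \eqref{eq:list} and Lemmas~\ref{lem:sel}(a) and~\ref{lem:cells}(b), such cells contribute to $\E\sum\hu_t^2$ at most
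\[
\frac{12\delta}D\sum_{c\subset I,\ |c|>h}m(c)|c|^2\le\frac{36\,\delta\rho g}D=\frac{36d}T
\]
per round. A pair in any other cell has $|\hu|\le2h$. By Lemma~\ref{lem:sel}(b) and $\Delta\ge\varepsilon g/4$, such pairs contribute, for each selector, at most
\[
\tO(h^2\delta T)+2^{16}\varepsilon^2\kappa^{-2}\En\le\tO(d)+\kappa\En/32 .
\]
Hence $\E\sum_{\text{tie}}\Psi_t\ge\frac\kappa4\sum_{g,\Delta}\En_{g,\Delta}-\tO(d)$.

\paragraph{Order probes.} Since $\gamma u\ge\gamma^2\ge-2b\gamma-b^2$, the mean of $\zeta_t$ over the user's choice is at most $\Psi_t$. We have $|\hu_t|\le\min\{2,4g\}$ and so $|\zeta_t|\le25g$. Thus no account falls below $-2B$. By Lemma~\ref{lem:cells}(b,c), in each epoch and at each scale,
\[
\sum_{(c,c')\text{ eligible}}\omega_{cc'}\lesssim\frac\delta D\sum_{I\text{ active}}\frac{\min\{D,\mh(I^+)\}}{\delta\,r_I}\le\sum_{I\text{ active}}\alpha_I\lesssim1 .
\]
Summing the weighted accounts over the $\tO(d)$ epochs gives
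\[
\E\sum_{\text{order}}\omega_t\Psi_t\ge\frac{\kappa^2}{64}\sum_gg^2\Omega_g-\tO(d).
\]
Add the two bounds and apply Lemma~\ref{lem:ons}.

\subsection{Proof of Lemma~\ref{lem:faulty}}
Let $(u,\hu)$ belong to an inversion that makes $(c,c')$ faulty. Then $\hu\ge-b/4$. One of $|u|$ and $|\hu|$ is at least $g/2$, so $\kappa\hu^2+b\kappa|u|\ge2b^2$.

The decision to probe $(c,c')$ depends on the current items only through the windows and cells that contain them. Condition on these, on the past and on the agent's draws. The probed items are then independent random items of $c$ and $c'$. Hence
\[
|\hu_t-\hu|\le4\varepsilon g,\qquad \E|u_t-u|\le2\varepsilon g,\qquad 0\le b-16\varepsilon g\le4\hu_t+2b\le9g .
\]
For every admissible choice model, $\gamma_t\le\max\{\kappa u_t,u_t\}\le-\kappa|u|+|u_t-u|$. Substituting in \eqref{eq:zeta},
\[
\E\zeta_t\ge\kappa\hu^2-16\varepsilon g^2-b^2+(b-16\varepsilon g)\kappa|u|-18\varepsilon g^2\ge b^2-66\varepsilon g^2\ge b^2/2 .
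\]
The increments of the account $Z$ thus have conditional mean at least $b^2/4$ and range at most $50g$. By Hoeffding's lemma, $\exp(-\kappa^2Z/20000)$ is a supermartingale. By Ville's inequality, $Z$ reaches $-B$ with probability at most $\exp(-C_1L/20000)$. Every cell contains a reference item, so there are at most $NT$ cells per epoch and scale. A union bound finishes the proof.

\subsection{Proof of Lemma~\ref{lem:bad}}
Consider an inversion that makes round $t$ $g$-bad. Its two scores differ by less than $3g$. So if $I$ is the window of either item, the other item lies in $I^+$ and $n_I\le K-1$. By Lemma~\ref{lem:cells}(d) we may assume that both windows are relevant. There are three cases.

\paragraph{Case (i): one item is uncovered.} By Lemma~\ref{lem:cells}(a,c), this has probability at most
\[
\sum_{I\text{ relevant}}3\delta\min\{1,m(I^+)\}\lesssim\delta .
\]

\paragraph{Case (ii): one item is an outlier.} Let $P_t$ be the probability of this case given the past. For active $I$, let $\phi_I$ be the probability that an item is an outlier in $I$, given that its score is at most $\tau_I$. Put $o_I=\min\{1,N\phi_I\}$. Given which items lie above $\tau_I$, the others are i.i.d.

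Under this conditioning, the probability of an outlier in $I$ together with another item in $I^+$ is at most $o_I\min\{1,m(I^+)/q_I\}$. This is a union bound if $N\phi_I\le1$, and otherwise the expression equals $1$. By Lemma~\ref{lem:cells}(a,e),
\begin{equation}\label{eq:Pt}
P_t\lesssim\sum_I\alpha_Io_I\,\PP_t(n_I\le K-1)\lesssim\sum_I\frac{\alpha_Io_I}{r_I}\,\PP_t(n_I\le K-2).
\end{equation}

Let $Y_t=\Delta$ if a selector $(g,\Delta)$ is handed a large pair in round $t$, and $Y_t=0$ otherwise. Suppose two items of a kept cell differ in utility by $v$. Then some listed pair differs by at least $v/2$. Averaging over the dyadic threshold, $Y_t$ has mean $\gtrsim(v-\varepsilon g/2)_+$.

The tie step is run at scale $g$ with window $I$ with probability $\gtrsim\alpha_I$. Condition on this and on the set of items above $\tau_I$, with $n_I\le K-2$. Split the other items into two groups, each of size at least $N/(3K)$. The first group contains an outlier in $I$ with probability $\gtrsim o_I$. Let $c$ be the cell of the first such outlier. The second group contains an item of $c$ with probability
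\[
\gtrsim\min\{1,m(c)/q_I\}\gtrsim\bar m_c/r_I ,
\]
where we used $\bar m_c\le r_I$. The first such item is a random item of $c$. Its utility distance $v$ from the outlier therefore has $\E(v-\varepsilon g/2)_+\ge\varepsilon g/2$. The cell is kept with probability $\delta/\bar m_c$. Multiplying these factors and comparing with \eqref{eq:Pt} gives
\[
\E_tY_t\gtrsim\delta g\,P_t .
\]

Fix a block. Let $Y$ be the first nonzero $Y_t$ in it, or $0$ if there is none. By optional stopping, the sum of $P_t$ up to and including that round has expectation $\lesssim\E Y/(\delta g)$. The later rounds contribute at most $\lceil1/\delta\rceil\PP(Y>0)$. This is also $\lesssim\E Y/(\delta g)$, because $Y\ge\varepsilon g/4$ when $Y>0$. Summing over blocks and using Lemmas~\ref{lem:sel}(c) and~\ref{lem:budget},
\[
\E\sum_tP_t\lesssim\frac1{\delta g}\sum_\Delta\Delta\cdot\frac{Dd}{\Delta^2}\lesssim\frac{Dd}{\delta g^2}=\delta T .
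\]

\paragraph{Case (iii): both items lie in cells and neither is an outlier.} Two non-outliers in one cell have $|u|+|\hu|\le4\varepsilon g<g$. So the cells are distinct and form a faulty pair. By Lemma~\ref{lem:faulty} we may assume that this pair is open.

Let $\mathcal A_I$ be the event that some open pair with first cell in $I$ has both cells occupied. It depends only on the items with score at most $\tau_I$, and adding such an item preserves it. Thus $\PP_t(\mathcal A_I\mid n_I=K-2)\ge\PP_t(\mathcal A_I\mid n_I=K-1)$. By Lemma~\ref{lem:cells}(e),
\[
\sum_I\PP_t(\mathcal A_I,\ n_I\le K-1)\lesssim\E_t\sum_I\frac{\one\{\mathcal A_I,\ n_I\le K-2\}}{r_I}.
\]
At most $K+3/\varepsilon$ terms on the right are nonzero. Indeed, if $I_0$ is the leftmost such window, every other one lies in $I_0^+$ or contains one of the items above $\tau_{I_0}$. The largest term is $D/\delta$ times the weight of the probe that the order step at scale $g$ would make. That step is run with probability $\gtrsim1$. So the expected number of rounds in this case is $\lesssim1+D\Omega_g/\delta\lesssim\delta T$, by Lemma~\ref{lem:budget}.

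\section{Proof of Theorem~\ref{thm:lower}}

The symbols introduced in this section are local to it. Let $L=\log(NT)$ and $Q=C_0KL$, where $C_0$ is a sufficiently large absolute constant. The constants $C$ do not depend on $C_0$. We build an instance in dimension $2d$, which affects only constants, and assume $d\ge2Q^{12}$ and $T\ge d^2$. Set
\begin{gather*}
d_0=d/Q^{12},\qquad n=\min\{N,\lfloor d_0^2\rfloor\},\qquad k=\lfloor d_0/\sqrt n\rfloor,\qquad M=nk,\\
\mu^2=\frac M{Q^{10}T},\qquad \sigma^2=\frac{Q^6\mu^2k}d,\qquad r=\frac\sigma{8K^2}.
\end{gather*}
Then $3\le n\le N$ and $k\ge1$, with $k=1$ if $n<N$. Since $nk^2\le d_0^2$,
\begin{equation}\label{eq:par}
\mu\le Q^{-17},\qquad\sigma\le\mu/Q^3,\qquad\sigma^2T\le d/Q^{28}.
\end{equation}

\paragraph{Features and parameter.} Draw $v_1,\dots,v_M$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Make each type $j\in[M]$ \emph{good} independently with probability $1/n$, and let $\mathcal G$ be the set of good types. Draw $\vartheta$ uniformly from $\{\pm\sigma\}^d$. An item has a uniform type $j$ and an independent vector $\nu\sim\mathcal N(0,I_d/d)$, replaced by $0$ if $\|\nu\|>2$. Put
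\[
x=\tfrac13(v_j,\nu),\qquad\theta^*=3\Big(\mu\sum_{j\in\mathcal G}v_j,\ \vartheta\Big).
\]
The agent is told the $v_j$ and the types. The item's utility is $\mu\one\{j\in\mathcal G\}+e_j+\nu^\top\vartheta$, where $e_j=\mu\sum_{l\in\mathcal G\setminus\{j\}}v_j^\top v_l$.

Call $(v,\mathcal G)$ \emph{typical} if $|\mathcal G|\le CkL$ and $\max_j|e_j|\le r/16$. We have $CL\mu\sqrt{k/d}=CL\sigma/Q^3\le r/16$. So, by the Chernoff and Hoeffding bounds, $(v,\mathcal G)$ is typical with probability at least $1-2/T$. In that case $\|\theta^*\|^2\le9(2\mu^2|\mathcal G|+\sigma^2d)\le18\sigma^2d$, and $\|\theta^*\|\le1/(4K)$ by \eqref{eq:par}. If $(v,\mathcal G)$ is not typical, we use $\theta^*=0$ and constant choice probabilities.

\paragraph{Choice model.} Let $\pi_t$ be the posterior law of $\vartheta$ given $(v,\mathcal G)$ and the rounds before $t$. It is defined recursively by Bayes' rule from the model below. Call round $t$ \emph{regular} if, for all items $i\ne i'$,
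\begin{equation}\label{eq:regular}
|\E_{\pi_t}\nu_i^\top\vartheta|\le r/8,\qquad\pi_t\big(|u_{ti}-u_{ti'}|\le r\big)\le\frac1{2K^2}.
\end{equation}
Let $\chi_S$ be the indicator that all utilities in $S$ are more than $r$ apart. Define
\[
p_t(i\mid S)=\frac1{2K}+\frac{u_{ti}-\beta_i\chi_S}2,\qquad
\beta_i=\frac{\E_{\pi_t}u_{ti}-\mu\one\{i\text{ is good}\}}{\E_{\pi_t}\chi_S}
\]
in regular rounds, and use $\beta_i=0$ in other rounds.

In a regular round, $\E_{\pi_t}\chi_S\ge3/4$ and $|\beta_i|\le r/4$. When $\chi_S=1$, we have $|\beta_i-\beta_{i'}|\le|u_{ti}-u_{ti'}|/2$. Hence every probability gap is between $1/4$ and $3/4$ times the utility gap. Also $p_t(i\mid S)\in[\frac1{4K},\frac3{4K}]$. So this is a choice model satisfying Assumption~\ref{as:rank} with $\kappa=1/4$.

By the definition of $\beta_i$, in a regular round
\begin{equation}\label{eq:ideal}
\E_{\pi_t}\,p_t(i\mid S)=p^\circ(i\mid S):=\frac1{2K}+\frac\mu2\one\{i\text{ is good}\}.
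\end{equation}
We call $p^\circ$ the \emph{ideal model}. Let $X_t\in[0,K]$ be the number of \emph{missed} good items: the smaller of $K$ and the number of good items in round $t$, minus the number of good items offered.

\begin{lemma}\label{lem:regular}
With probability at least $1-Q^{-2}$, the pair $(v,\mathcal G)$ is typical and all rounds are regular.
\end{lemma}

\begin{lemma}\label{lem:ideal}
In the ideal model, $\E X_t\ge1/(20K)$ for every algorithm and every $t\le T$.
\end{lemma}

Regularity is determined by $(v,\mathcal G)$, the history and the current features. By \eqref{eq:ideal}, after $\vartheta$ is integrated out, the real and ideal processes can be coupled to agree on the event of Lemma~\ref{lem:regular}. On that event the regret of round $t$ is at least $\mu X_t-2K(r+\max_i|\nu_i^\top\vartheta|)$. It is always nonnegative. Its expectation is therefore at least
\[
\mu\Big(\frac1{20K}-\frac K{Q^2}\Big)-CK\sigma\sqrt L\ \ge\ \frac\mu{40K}.
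\]
Thus some instance has $\Reg\ge\sqrt{MT}/(40KQ^5)$. Since $M\ge d_0\sqrt n/2$, this is the claimed bound. The click-through regret of a round is at least half its utility regret minus $Kr/4$, which gives the same bound for clicks. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}
Fix a typical $(v,\mathcal G)$. The process $J_t=\mathrm{KL}(\pi_t\,\|\,\pi_1)$ is a nonnegative submartingale. Its expected increment is the conditional mutual information between $\vartheta$ and $i_t$. This is at most $\E\,\mathrm{KL}(p_t\,\|\,p^\circ)$. Bounding KL by the chi-square divergence, it is at most
\[
6K^2\,\E\max_i\big(|\nu_i^\top\vartheta|+r\big)^2\le CK^2L\sigma^2 .
\]
By \eqref{eq:par}, $\E J_T\le d/Q^{25}$. By Doob's inequality, $\max_{t\le T}J_t\le d/Q^{10}$ with probability at least $1-Q^{-15}$.

Suppose $J_t\le d/Q^{10}$. For a unit vector $y$, sub-Gaussianity gives $\E_{\pi_1}\exp((y^\top\vartheta)^2/4\sigma^2)\le\sqrt2$. The Donsker--Varadhan inequality then gives
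\[
\|\E_{\pi_t}\vartheta\vartheta^\top\|\le4\sigma^2(J_t+1)\le s^2:=8\sigma^2d/Q^{10}.
\]
The vectors $\nu_i$ of round $t$ are independent of $\pi_t$. We treat them as Gaussian, since some truncation occurs with probability at most $NTe^{-d/2}$. The first condition in \eqref{eq:regular} fails with probability at most $2\exp(-r^2d/(128s^2))$.

For the second condition, fix the types and write $u_{ti}-u_{ti'}=c+\nu^\top\vartheta$, where $\nu\sim\mathcal N(0,2I_d/d)$. Let
\[
\psi(y)=\big(1-|y|/(2r)\big)_+,\qquad f(\nu)=\E_{\pi_t}\psi(c+\nu^\top\vartheta).
\]
The posterior probability in \eqref{eq:regular} is at most $2f(\nu)$. For every $\vartheta$ we have $\nu^\top\vartheta\sim\mathcal N(0,2\sigma^2)$, so $\E f\le r/\sigma=1/(8K^2)$. The function $f$ is $s/(2r)$-Lipschitz. Gaussian concentration gives
\[
\PP\big(f>1/(4K^2)\big)\le\exp\big(-r^2d/(64K^4s^2)\big).
\]
Both failure probabilities are at most $2\exp(-Q^{10}/(CK^8))\le(NT)^{-4}$. A union bound over rounds and pairs, with $T\ge Q^{24}$, finishes the proof.

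\subsection{Proof of Lemma~\ref{lem:ideal}}
We first count the available good items. One item is good with probability $1/n$, and two given items are both good with probability at most $2/n^2$. Let $\bar X$ be the smaller of $K$ and the number of good items. The first $K+1$ items show that
\[
\E\bar X\ge\frac{K+1}n-\frac2{n^2}\ge\frac Kn+\frac1{3n}.
\]
The second moment method on the first $n$ items gives $\E\bar X\ge1/3$. Use the first bound for $n\le6K$ and the second otherwise. In both cases $\E\bar X\ge K/n+1/(18K)$.

Next we count the good items offered. The ideal choice can be generated by picking an offered item uniformly and tossing a coin of bias $\frac12+\frac{K\mu}2\one\{\text{good}\}$. The item is chosen on heads, and the outside option on tails. We reveal the picked item and the toss to the agent. The types are then independent under the posterior. A type whose tosses have likelihood ratio $\ell$ is good with posterior probability at most $\max\{1,\ell\}/n$.

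Let $m_0=\lceil Q^{-8}\mu^{-2}\rceil$. Call a type \emph{exposed} once it has had $m_0$ tosses or its ratio has exceeded $1+Q^{-2}$. The increments of $\log\ell$ are at most $2K\mu$ in absolute value and have mean at most $(K\mu)^2$. By Hoeffding's maximal inequality, with probability at least $1-1/T$,
\[
\log\ell\le m_0(K\mu)^2+CK\mu\sqrt{m_0L}\le Q^{-3}
\]
throughout the first $m_0$ tosses of a given type. The expected number of exposed types is thus at most $T/m_0+M/T\le2M/Q^2$. At the moment of exposure $\ell\le2$. So the expected number of good exposed types is at most $4k/Q^2$.

A type exposed before round $t$ is offered at most $\min\{K,N/M\}\le K/k$ times in expectation in that round. An offered item of an unexposed type is good with conditional probability at most $(1+Q^{-2})/n$. The expected number of good items offered is therefore at most $K/n+5K/Q^2$. Hence
\[
\E X_t\ge\frac1{18K}-\frac{5K}{Q^2}\ge\frac1{20K}.
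\]

\section{Proof of Proposition~\ref{prop:dep}}
Every round presents the features $(1,0)$, $(0,1)$ and $(0,0)$ in a uniformly random order. Let $\theta^*=(1/4,\pm\mu)$, with $\mu=T^{-1/3}/8$. If $(1,0)$ is offered, it is chosen with probability $1/3+1/8$, and the other offered item with probability $1/3$. Otherwise item $i$ is chosen with probability $1/3+u_{ti}/2$. Assumption~\ref{as:rank} holds with $\kappa=1/3$.

Only the assortment without $(1,0)$ distinguishes the two signs. Each use of it costs at least $1/4$ and contributes at most $C\mu^2$ to the KL divergence. Fix a small absolute constant $c>0$. If this assortment is used more than $c/\mu^2$ times in expectation under the positive sign, the regret is $\Omega(\mu^{-2})$. Otherwise, by Pinsker's inequality, the two laws of the history are within total variation distance $1/2$. The two signs have different optimal assortments, so one of them has regret $\Omega(\mu T)$. Both bounds are $\Omega(T^{2/3})$. \qed

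\section{Other Lemmas}
We use the following consequence of the relative deviation inequalities of Vapnik and Chervonenkis.

\begin{lemma}[\citealp{bbl2005}, Theorem 5.1]\label{lem:vc}
Let $P_n$ be the empirical measure of $n$ i.i.d.\ draws from $P$, and let $\mathcal C$ be a class of sets with shatter function $\mathbb S$. For $\beta\in(0,1)$, put $\epsilon_n=4(\log\mathbb S(2n)+\log(8/\beta))/n$. With probability at least $1-\beta$, every $A\in\mathcal C$ satisfies $P(A)\le2P_n(A)+\epsilon_n$ and $P_n(A)\le2P(A)+\epsilon_n$.
\end{lemma}

For intersections of two halfspaces of $\mathbb R^{d+1}$, Sauer's lemma gives $\log\mathbb S(2n)\le Cd\log(2n)$.

\end{document}
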